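# A SHORT CONVERGENCE PROOF FOR TWO ALGORITHMS FOR MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao and Khanh proved the convergence of two linesearch algorithms for mixed variational inequalities in $\mathbb R^n$ that have a solution and a continuous pseudomonotone mapping. We obtain both results by one short argument, without subsequences or a case analysis of the stepsizes. For the first algorithm their additional Hypothesis A is removed. For the second we assume, as their proof does, that the subgradients are bounded on bounded sets. An example shows that convergence can fail otherwise.

*Mathematics Subject Classification.* 65K15, 90C25.
*Key words and phrases.* Mixed variational inequalities, pseudomonotonicity, linesearch, global convergence.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be a mapping, $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ a proper lower semicontinuous convex function, and $K$ a closed convex set meeting $\operatorname{dom}\varphi$. The mixed variational inequality (MVI) asks for $x^*\in K\cap\operatorname{dom}\varphi$ with

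$$\langle F(x^*),x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0,\quad\forall x\in K.\tag{1}$$

We write $S$ for its solution set. The choice $\varphi=0$ gives the classical variational inequality (VI), and $F=0$ gives convex minimization. The mapping $F$ is *$\varphi$-pseudomonotone* if the inequality $\langle F(x),y-x\rangle+\varphi(y)-\varphi(x)\ge0$ always remains true when $F(x)$ is replaced by $F(y)$. We use only the consequence

$$\langle F(y),y-\hat x\rangle+\varphi(y)-\varphi(\hat x)\ge0,\quad\forall\hat x\in S,\ \forall y\in K.\tag{2}$$

Many methods for (VI) move the iterate towards a hyperplane that separates it from $S$. Examples are the projection and contraction methods of He [6], Solodov and Tseng [12] and Sun [13], and the methods of Iusem and Svaiter [7] and Solodov and Svaiter [11]. Bao and Khanh [2] gave algorithms of both kinds for (MVI), and proved their convergence in Theorems 2.1 and 3.1 of that paper. The first proof uses a weak Lipschitz condition, called Hypothesis A, and a continuity property of the resolvent with respect to the stepsize. The second takes limits of subgradients along subsequences of rejected trials.

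For related splitting methods in Hilbert space, linesearches without Lipschitz conditions were analysed by Tseng [14], Bello Cruz and Nghia [3], Briceño-Arias and Davis [4], and recently Atenas et al. [1]. The proofs in [3] and [4] first show that the linesearch ends. They then separate two cases, according to whether the stepsizes tend to zero along a subsequence, and in each case pass to the limit in the graph of a maximal monotone operator.

In our finite-dimensional setting one estimate does all this work. On a compact set, a continuous mapping is Lipschitz up to an arbitrarily small additive error. If the set contains no solution, the residual is bounded below and absorbs that error, so every sufficiently small stepsize is accepted. Applied to a single point, this shows that the linesearch ends. Applied to the closure of the iterates, it gives convergence.

The ingredients are known. The closest earlier argument is Sun's [13], from which we take the plan of bounding the stepsize on a compact set without solutions. He treats (VI) with feasible iterates, where the trial points approach the iterate as the stepsize decreases. This can fail for Algorithm 2.1, whose iterates may leave the closure of $\operatorname{dom}\varphi$. The additive error estimate makes it unnecessary. That estimate is found in Vanderbei [15], and Nesterov [9] uses a similar device to control a linesearch. Proposition 2.1 is a standard comparison of residuals; see [5] for projections, and [3, Lemma 2.4]. Our contribution is the resulting proof of the two theorems.

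The rest of this section collects three elementary lemmas. Section 2 proves [2, Theorem 2.1] without Hypothesis A. Section 3 proves [2, Theorem 3.1] under a boundedness condition that its original proof uses but its statement omits. We do not discuss the variants of the second algorithm in [2].

Put $\psi=\varphi+I_K$, where $I_K$ is the indicator function of $K$. We use the classical facts that $\partial\psi$ is monotone and that, for $\alpha>0$, the resolvent $(I+\alpha\partial\psi)^{-1}$ is everywhere defined, single-valued and nonexpansive [8]. Let $J_\alpha(x)=(I+\alpha\partial\psi)^{-1}(x-\alpha F(x))$, so that

$$y=J_\alpha(x)\iff \frac{x-y}{\alpha}-F(x)\in\partial\psi(y).\tag{3}$$

Since (1) says that $-F(x^*)\in\partial\psi(x^*)$, the fixed points of each $J_\alpha$ are exactly the solutions. Throughout, $\rho,L>0$ are fixed with $\rho L<1$, and

$$r(x)=x-J_\rho(x).$$

The residual $r$ vanishes exactly on $S$, and it is continuous if $F$ is.

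**Lemma 1.1.** *Let $F$ be continuous, $B$ a closed ball and $\eta>0$. There is $C>0$ such that*

$$\|F(x)-F(y)\|\le\eta+C\|x-y\|,\quad\forall x,y\in B.$$

*Proof.* By uniform continuity there is $\sigma>0$ such that the left side is at most $\eta$ when $\|x-y\|\le\sigma$. Any $C>2\max_B\|F\|/\sigma$ covers the other pairs. □

**Lemma 1.2.** *Let $F$ be $\varphi$-pseudomonotone, $x\in\mathbb R^n$ and $y\in K$. Let $d$ be a positive multiple of a vector in $F(y)+\partial\varphi(y)$, with $\langle d,x-y\rangle>0$. Put*

$$\delta=\frac{\langle d,x-y\rangle}{\|d\|},\qquad \tilde x=x-\delta\frac{d}{\|d\|}.$$

*Then every $\hat x\in S$ satisfies $\langle d,\hat x-y\rangle\le0$ and $\|\tilde x-\hat x\|^2\le\|x-\hat x\|^2-\delta^2$.*

*Proof.* For $s\in\partial\varphi(y)$ we have $\langle s,y-\hat x\rangle\ge\varphi(y)-\varphi(\hat x)$, so (2) gives $\langle d,y-\hat x\rangle\ge0$. Hence $\langle d,x-\hat x\rangle\ge\delta\|d\|$. Expanding the square, $\|\tilde x-\hat x\|^2\le\|x-\hat x\|^2-2\delta^2+\delta^2$. □

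**Lemma 1.3.** *Let $S\neq\emptyset$, and suppose that for all $k\ge0$*

$$\|x^{k+1}-\hat x\|^2\le\|x^k-\hat x\|^2-\delta_k^2,\quad\forall\hat x\in S.\tag{4}$$

*Then $\delta_k\to0$, and the closure $X$ of $\{x^k:k\ge0\}$ is compact. If $X$ meets $S$, then $\{x^k\}$ converges to a solution.*

*Proof.* By (4), the sequence is bounded and $\sum\delta_k^2<\infty$. If $x^*\in X\cap S$, then $\|x^k-x^*\|$ is nonincreasing and has infimum $0$. □

## 2. The first algorithm

In this section $K=\mathbb R^n$, so $\psi=\varphi$. Constraints can be included in $\varphi$. The following is Algorithm 2.1 of [2], with $t_k$ written for $2^{-m_k}$ and with an arbitrary starting point.

**Algorithm 2.1.**

1. **Initialization.** Take $x^0\in\mathbb R^n$.

2. **Iteration.** Stop if $r(x^k)=0$. Otherwise let $t_k$ be the first $t\in\{1,\frac12,\frac14,\dots\}$ for which $x=x^k$ satisfies

$$t\|F(x)-F(y)\|\le L\|x-y\|,\qquad\text{where } y=J_{t\rho}(x).\tag{5}$$

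With $y^k=J_{t_k\rho}(x^k)$, set

$$d^k=x^k-y^k-t_k\rho\big(F(x^k)-F(y^k)\big),\qquad x^{k+1}=x^k-\frac{\langle d^k,x^k-y^k\rangle}{\|d^k\|^2}\,d^k.$$

**Geometric interpretation.** The new iterate is the projection of $x^k$ onto the hyperplane through $y^k$ with normal $d^k$. Test (5) keeps $d^k$ close enough to $x^k-y^k$ for the length of this step to be comparable with $\|x^k-y^k\|$.

**Proposition 2.1.** *For $x\in\mathbb R^n$ and $0<t\le1$,*

$$t\|r(x)\|\le\|x-J_{t\rho}(x)\|\le\|r(x)\|.\tag{6}$$

*Proof.* Write $r=r(x)$ and $u=x-J_{t\rho}(x)$. By (3), $u/(t\rho)-F(x)\in\partial\varphi(x-u)$ and $r/\rho-F(x)\in\partial\varphi(x-r)$. Monotonicity of $\partial\varphi$ and the Cauchy–Schwarz inequality give

$$0\le\langle u-tr,\,r-u\rangle\le\big(\|u\|-t\|r\|\big)\big(\|r\|-\|u\|\big).$$

So $\|u\|$ lies between $t\|r\|$ and $\|r\|$. □

**Proposition 2.2.** *Let $F$ be continuous and let $X$ be a nonempty compact set disjoint from $S$. There is $\tau\in(0,1]$ such that (5) holds for all $x\in X$ and $0<t\le\tau$.*

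*Proof.* Let $\varepsilon=\min_X\|r\|>0$. By the upper bound in (6), one closed ball contains $X$ and all points $y=J_{t\rho}(x)$ with $x\in X$ and $0<t\le1$. Apply Lemma 1.1 on this ball with $\eta=L\varepsilon/2$. Since $t\varepsilon\le\|x-y\|$ by (6),

$$t\|F(x)-F(y)\|\le\frac L2\,t\varepsilon+tC\|x-y\|\le\Big(\frac L2+tC\Big)\|x-y\|.$$

Take $\tau=\min\{1,L/(2C)\}$. □

**Theorem 2.1.** *Let $F$ be continuous and $\varphi$-pseudomonotone, and let $S\ne\emptyset$. Then Algorithm 2.1 is well defined, and it either stops at a solution or generates a sequence converging to one.*

*Proof.* Let $x^k\notin S$. The linesearch ends, by Proposition 2.2 with $X=\{x^k\}$. Write $d=d^k$ and $u=x^k-y^k\ne0$. By (5), $\|u-d\|\le\rho L\|u\|$, so

$$2\langle d,u\rangle-\|d\|^2=\|u\|^2-\|u-d\|^2\ge(1-\rho^2L^2)\|u\|^2>0.$$

Thus $\langle d,u\rangle>0$ and $x^{k+1}$ is defined. By (3), $d/(t_k\rho)\in F(y^k)+\partial\varphi(y^k)$, so Lemma 1.2 gives (4) with $\delta_k=\langle d,u\rangle/\|d\|$. From $(\delta_k-\|d\|)^2\ge0$ and (6),

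$$\delta_k^2\ge2\langle d,u\rangle-\|d\|^2\ge(1-\rho^2L^2)\,t_k^2\,\|r(x^k)\|^2.\tag{7}$$

Suppose the algorithm does not stop, and let $X$ be the compact set of Lemma 1.3. If $X$ were disjoint from $S$, we would have $\|r(x^k)\|\ge\min_X\|r\|>0$ and, by Proposition 2.2, $t_k\ge\tau/2$ for all $k$. Then (7) would contradict $\delta_k\to0$. So $X$ meets $S$, and Lemma 1.3 gives convergence to a solution. □

**Example 2.1.** Theorem 2.1 covers problems that [2, Theorem 2.1] does not. Hypothesis A requires a constant $l$ such that, whenever $\{z^k\}$ converges and $\alpha_k\to0^+$, the inequality

$$\|F(z^k)-F(J_{\alpha_k}(z^k))\|\le l\,\|z^k-J_{\alpha_k}(z^k)\|$$

holds for infinitely many $k$. On $\mathbb R$, take $\varphi=0$ and the continuous monotone mapping $F(x)=x^{1/3}$, so that $S=\{0\}$. For $z^k=k^{-3}$ and $\alpha_k=k^{-2}$ we get $J_{\alpha_k}(z^k)=0$, and the inequality reads $k^2\le l$. Hence Hypothesis A fails.

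**Remark 2.1.** In [2, Example 2.1], the mapping $F(x)=\sqrt{|x|}$ with $\varphi=0$ is offered as evidence that Hypothesis A is needed. This does not conflict with Theorem 2.1, because that mapping is not pseudomonotone: (2) fails for $\hat x=0$ and $y=-1$.

## 3. The second algorithm

We return to a general $K$. Algorithm 3.1 of [2] computes one resolvent per iteration and then searches along a segment.

**Algorithm 3.1.** Fix $\lambda\in(0,1)$.

1. **Initialization.** Take $x^0\in K\cap\operatorname{dom}\varphi$.

2. **Iteration.**

STEP 1. Stop if $r(x^k)=0$.

STEP 2 (Linesearch). Put $x=x^k$ and $r=r(x)$. For $t=1,\lambda,\lambda^2,\dots$, set $y=x-tr$ and choose $s\in\partial\varphi(y)$, until

$$\langle F(x)-F(y)-s,\,r\rangle+\varphi(x)-\varphi(x-r)\le L\|r\|^2.\tag{8}$$

Denote the accepted values by $t_k,y^k,s^k$.

STEP 3. Set

$$d^k=F(y^k)+s^k,\qquad\tilde x^k=x^k-\frac{\langle d^k,x^k-y^k\rangle}{\|d^k\|^2}\,d^k.$$

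STEP 4. Let $x^{k+1}$ be the projection of $\tilde x^k$ either onto $K$ or onto $\{z\in K:\langle d^k,z-y^k\rangle\le0\}$.

All trial points $y$ lie in $K$, since $x$ and $x-r=J_\rho(x)$ do. In [2] the starting point may lie outside $K$. Step 4 puts $x^1$ in $K$, so any sequence generated from such a point is covered by discarding its first term.

**Hypothesis B.** *For each $y\in K$, the subgradients at $y$ are chosen from a nonempty set $D(y)\subset\partial\varphi(y)$, and $D$ is bounded on bounded subsets of $K$.*

**Remark 3.1.** On the interior of $\operatorname{dom}\varphi$, the subdifferential has nonempty values and is bounded on compact sets [10, Theorems 23.4 and 24.7]. So Hypothesis B holds with $D=\partial\varphi$ whenever $\varphi$ is finite on a neighbourhood of $K$.

The proof of [2, Theorem 3.1] takes for granted that $\partial\varphi$ is bounded on all bounded sets. This forces $\varphi$ to be finite everywhere, and hence implies Hypothesis B. Indeed, it makes $\operatorname{dom}\partial\varphi$ closed, and therefore equal to the closure of $\operatorname{dom}\varphi$. That set can have no boundary point, since there an arbitrarily long normal vector could be added to a subgradient.

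**Proposition 3.1.** *Let $F$ be continuous, let Hypothesis B hold, and let $X\subset K$ be a nonempty compact set disjoint from $S$. There is $\tau\in(0,1]$ such that (8) holds for all $x\in X$, $0<t\le\tau$ and $s\in D(y)$, where $r=r(x)$ and $y=x-tr$.*

*Proof.* Let $\varepsilon=\min_X\|r(\cdot)\|>0$. Take a closed ball $B$ containing $X$ and $J_\rho(X)$, and hence all the points $y$. Let $M$ bound $D$ on $B\cap K$. For $s'\in D(x)$, the subgradient inequalities give

$$\varphi(x)-\varphi(y)\le t\langle s',r\rangle,\qquad\varphi(y)-\varphi(x-r)\le(1-t)\langle s,r\rangle.$$

Add them, and apply Lemma 1.1 on $B$ with $\eta=L\varepsilon/2$. The left side of (8) is then at most

$$\begin{aligned}\langle F(x)-F(y),r\rangle+t\langle s'-s,r\rangle&\le\Big(\frac{L\varepsilon}2+tC\|r\|+2tM\Big)\|r\|\\&\le\Big(\frac L2+tC+\frac{2tM}\varepsilon\Big)\|r\|^2.\end{aligned}$$

Take $\tau=\min\{1,L/(2C+4M/\varepsilon)\}$. □

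**Theorem 3.1.** *Let $F$ be continuous and $\varphi$-pseudomonotone, let $S\ne\emptyset$, and let Hypothesis B hold. Then Algorithm 3.1 is well defined, and it either stops at a solution or generates a sequence converging to one.*

*Proof.* Let $x=x^k\notin S$ and $r=r(x)$. The linesearch ends, by Proposition 3.1 with $X=\{x\}$. By (3), $r/\rho-F(x)\in\partial\psi(x-r)$. Since $x\in K$, this yields

$$\langle F(x),r\rangle+\varphi(x)-\varphi(x-r)\ge\|r\|^2/\rho.$$

Comparing with (8) and multiplying by $t_k$, we get

$$\langle d^k,x^k-y^k\rangle\ge\Big(\frac1\rho-L\Big)t_k\|r(x^k)\|^2>0.\tag{9}$$

So Lemma 1.2 applies, and both closed convex sets in Step 4 contain $S$. Projection onto either of them does not increase the distance to a solution. Hence (4) holds with $\delta_k=\langle d^k,x^k-y^k\rangle/\|d^k\|$.

Suppose the algorithm does not stop, and let $X\subset K$ be the compact set of Lemma 1.3. The points $y^k$ are bounded because $r$ is continuous. The vectors $d^k$ are then bounded by Hypothesis B and the continuity of $F$. If $X$ were disjoint from $S$, we would have $\|r(x^k)\|\ge\min_X\|r(\cdot)\|>0$ and, by Proposition 3.1, $t_k\ge\lambda\tau$ for all $k$. Then (9) would contradict $\delta_k\to0$. So $X$ meets $S$, and Lemma 1.3 gives convergence to a solution. □

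**Example 3.1.** With no restriction on the subgradients, the conclusion is false. Let $K=\mathbb R\times\{0\}\subset\mathbb R^2$, $\varphi=I_K$, $F(x)=x$, $\rho=\frac12$ and $L=1$. Then $F$ is continuous and monotone, and $S=\{0\}$.

At $x^k=(a_k,0)$ with $a_k>0$ we have $r(x^k)=x^k/2$. Test (8) holds with equality for $t=1$ and every $s\in\partial\varphi(x^k/2)=\{0\}\times\mathbb R$. Choose $s^k=(0,2^{k-1}a_k)$ and project onto $K$ in Step 4. Then $d^k=\frac{a_k}{2}(1,2^k)$ and

$$a_{k+1}=\Big(1-\frac1{2(1+4^k)}\Big)a_k.$$

From $a_0=1$ we obtain $a_k\ge1-\frac12\sum_{j\ge0}4^{-j}=\frac13$ for all $k$. The algorithm neither stops nor approaches the solution. A condition such as Hypothesis B must therefore be read as part of [2, Theorem 3.1].
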